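# Normal cones to sublevel sets: two exact integral tests. Applications to quasimonotone operators and normally equivalent functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu$ be the unit normal to the sublevel sets of a lower semicontinuous quasiconvex function $f$ on $\mathbb R^n$, $n\ge2$. We integrate the quotient $|\nu(z')-\nu(z)|/|z'-z|^{1/2}$ near $z$ against $dz'/|z'-z|^n$. Its fourth power is integrable for almost every $z$. Its square is integrable for almost every $z$ at which $f$ has a nonzero gradient. Both statements are optimal among all nondecreasing gauges. The first follows from a weak-type estimate whose constant depends only on $n$. It remains true for quasimonotone operators, on any open set in which they have nonzero values densely. The second gives an obstruction, read from the normal operator alone, to the existence of a normally equivalent quasiconvex function with nonzero gradient on a set of positive measure.

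**2020 Mathematics Subject Classification.** Primary 26B25; Secondary 47H05, 49J52, 42B25.

**Keywords and phrases.** Normal cone, quasiconvexity, quasimonotonicity, normally equivalent functions.

## 1 Introduction

The normal operator $N_f$ of a quasiconvex function assigns to each point the normal cone to the sublevel set through that point. Its continuity was studied by Borde and Crouzeix [2]. Aussel and Daniilidis [1] compared $N_f$ with the cone generated by the subdifferential, and called two functions *normally equivalent*, $f\sim g$, when $N_f=N_g$. Recently, De Pascale and Pegon [5] proved that every cyclically quasimonotone operator on a separable Banach space is contained in a normal operator.

A real-valued quasiconvex function on $\mathbb R^n$ is differentiable almost everywhere [4]. However, composition with a singular increasing homeomorphism can make the gradient vanish almost everywhere without changing $N_f$. This raises the following question. *Is a normal operator more regular where it is generated by a gradient? Can one see from $N_f$ alone that no equivalent function has a useful gradient?*

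In this work we answer both parts affirmatively. The difference quotients of order $1/2$ of the unit normal are, almost everywhere, summable over scales with exponent $4$ (Section 3). The exponent improves to $2$ at almost every point where the gradient is nonzero (Section 4). Both results are exact (Section 5).

The exponent $4$ comes from another subject. Naor and Young [9] discovered it for the vertical perimeter in the first Heisenberg group, and Chousionis, Li and Young [3] proved the corresponding estimate for intrinsic Lipschitz graphs. Such graphs are slope fields of plane curves of bounded curvature, so these are the closest earlier results. Here no curvature bound is available, the dimension is arbitrary, and the full oscillation on a ball is estimated. We do not use their corona decompositions. The planar inequality that we need has a short proof from an identity of Kármán–Howarth–Monin type, a method used for third-order increments in [7]. Our examples adapt the idea of superposed bumps from [9], arranged so as to preserve convexity.

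Throughout, $n\ge2$, $d=n-1$, and points are written $z=(x,y)\in\mathbb R^d\times\mathbb R$. We denote by $B_t(z)$ the closed ball, by $|E|$ the Lebesgue measure, and by $E_x$ the section $\{y:(x,y)\in E\}$. Unless otherwise stated, constants $C$ depend only on $n$. For a lower semicontinuous (lsc) quasiconvex $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, put $S_c=\{f\le c\}$ and
$$N_f(z)=\{z^*:\langle z^*,z'-z\rangle\le0\ \text{ for all } z'\in S_{f(z)}\},$$
with $N_f(z)=\emptyset$ if $f(z)=+\infty$. All the abstract normal operators of [1] reduce to this one [1, Lemma 2].

An operator $T:\mathbb R^n\to2^{\mathbb R^n}$ is *cyclically quasimonotone* if there is no cycle $z_1,\dots,z_m,z_{m+1}=z_1$ with $z_j^*\in T(z_j)$ and $\langle z_j^*,z_{j+1}-z_j\rangle>0$ for all $j$. It is *quasimonotone* if there is no such cycle with $m=2$. The operator $N_f$ is cyclically quasimonotone [1, Theorem 1].

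Let $\nu_T$ be the operator whose graph is the closure of $\{(z,z^*/|z^*|):z^*\in T(z)\setminus\{0\}\}$. It inherits either monotonicity property from $T$. With $\operatorname{diam}\emptyset=0$, we set
$$\omega_T(z,t)=\operatorname{diam}\nu_T(B_t(z)),\qquad W_T(z)=\int_0^\infty\Big(\frac{\omega_T(z,t)}{\sqrt t}\Big)^4\frac{dt}{t}.$$
Since $\omega_T$ is nondecreasing in $t$,
$$\omega_T(z,t)^4\le2t^2\,W_T(z).\tag{1}$$
For $T=N_f$ we write $\nu_f,\omega_f,W_f$, and we put $\rho_f(z,z')=\operatorname{diam}(\nu_f(z)\cup\nu_f(z'))$. A *gauge* is a nondecreasing function $\Psi:[0,\infty[\to[0,\infty[$. We define
$$I_\Psi f(z)=\int_{B_1(z)}\Psi\Big(\frac{\rho_f(z,z')}{|z'-z|^{1/2}}\Big)\frac{dz'}{|z'-z|^n},$$
and write $I_qf$ when $\Psi(s)=s^q$. These quantities depend only on $N_f$.

## 2 Chains of convex graphs

Let $\mathcal L$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$, with the pointwise order and locally uniform convergence.

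**Definition 1.** A *chain* is a totally ordered subset $\mathcal F$ of $\mathcal L$. A *jet* of $\mathcal F$ is a pair $(z,p)$ with $z=(x,\phi(x))$ and $p\in\partial\phi(x)$ for some $\phi\in\mathcal F$. We denote by $\omega_{\mathcal F}(z,t)$ the diameter of the set of slopes $p$ of jets based in $B_t(z)$, and define $W_{\mathcal F}$ in the same way as $W_T$.

Every chain is contained in a maximal one. A maximal chain $\mathcal F$ is closed, and so is its set of jets. The Gaussian mean is a continuous, strictly increasing and (by Ascoli's theorem) proper function on $\mathcal F$, so its range is closed. The range has no gap, since the average of two consecutive elements could be added to $\mathcal F$. It has no endpoint, since $\phi+1$ or $\phi-1$ could be added. Hence $\mathcal F$ is a continuous monotone family indexed by $\mathbb R$, whose graphs cover $\mathbb R^n$.

Put $\mathbf n(p)=(p,-1)/\sqrt{1+|p|^2}$. This map is $1$-Lipschitz, and bi-Lipschitz on bounded sets. The following lemma uses an extension of orders, as in [5].

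**Lemma 1.** *If $T$ is cyclically quasimonotone, there is a maximal chain whose jets include all pairs $(z,p)$ with $|p|\le1$ and $\mathbf n(p)\in\nu_T(z)$.*

*Proof.* Index these pairs by $j$ and put $\ell_j(w)=y_j+\langle p_j,w-x_j\rangle$. Write $j\to k$ if $\ell_j(x_k)>y_k$. This relation has no cycle. By Szpilrajn's theorem there is a total order in which $j\to k$ implies $k<j$. The functions $\phi_k=\sup_{j\le k}\ell_j$ satisfy $\phi_k(x_k)=y_k=\ell_k(x_k)$. They form a chain with the required jets, which we extend to a maximal one. □

Given $\lambda\ge1$ and $\phi\in\mathcal L$, consider the Lasry–Lions envelopes [8]
$$\phi^+(a)=\max_w\Big[\phi(w)-\frac\lambda2|w-a|^2\Big],\qquad \tilde\phi(x)=\min_a\Big[\phi^+(a)+\frac\lambda2|x-a|^2\Big].$$
The first is a supremum of translates of $\phi$, and the second is the Moreau envelope of the first. Thus both belong to $\mathcal L$, and $\nabla\tilde\phi$ is $\lambda$-Lipschitz. Both operations preserve order and commute with the addition of constants, and $\phi\le\tilde\phi\le\phi^+\le\phi+1/(2\lambda)$.

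**Definition 2.** A point $x$ is a *$\lambda$-contact point* of $\phi$ if, for some $p$,
$$\phi(w)\le\phi(x)+\langle p,w-x\rangle+\frac\lambda2|w-x|^2\quad\text{for all }w.$$

This means that $x$ attains the maximum defining $\phi^+(x-p/\lambda)$. It implies
$$\tilde\phi(x)=\phi(x),\qquad\nabla\tilde\phi(x)=\nabla\phi(x)=p.\tag{2}$$
For a maximal chain $\mathcal F$, let $E^\lambda$ be the closed set of points $(x,\phi(x))$ with $\phi\in\mathcal F$ and $x$ a $\lambda$-contact point of $\phi$. We estimate its size by the classical method of sliding paraboloids.

**Lemma 2.** *For every maximal chain and every $\lambda\ge1$, we have $|[-5,5]^n\setminus E^\lambda|\le C/\lambda$.*

*Proof.* Put $A=[-5,5]^d$ and $A'=[-5+1/\lambda,5-1/\lambda]^d$. Choose $\underline\phi,\overline\phi\in\mathcal F$ with $\overline\phi(0)=-\underline\phi(0)=5+5\sqrt d$. The closed region $U$ over $A$ between their graphs contains $[-5,5]^n$. Given $\varepsilon>0$, choose $\underline\phi=\phi_0\le\dots\le\phi_m=\overline\phi$ in $\mathcal F$ with $\phi_k-\phi_{k-1}\le\varepsilon$ on $A$.

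Let $K_k$ be the set of $\lambda$-contact points of $\phi_k$ in $A$, and put $\pi(x)=x-\nabla\phi_k(x)/\lambda$ on $K_k$. We have $\lambda(x-\pi(x))\in\partial\phi_k^+(\pi(x))$. By monotonicity of $\partial\phi_k^+$, the map $\pi$ is $1$-Lipschitz.

For $a\in A'$, any maximizer $x$ in the definition of $\phi_k^+(a)$ lies in $K_k$ and satisfies
$$\pi(x)=a,\qquad\phi_k^+(a)-\phi_{k-1}^+(a)\le\phi_k(x)-\phi_{k-1}(x).$$
Since $\pi$ does not increase measure, comparison of superlevel sets gives
$$\sum_k\int_{K_k}(\phi_k-\phi_{k-1})\ge\sum_k\int_{A'}(\phi_k^+-\phi_{k-1}^+)\ge\int_{A'}\Big(\overline\phi-\underline\phi-\frac1{2\lambda}\Big)\ge|U|-\frac C\lambda .$$
The left side is the measure of a subset of $U$ lying within distance $\varepsilon$ of the closed set $E^\lambda$. Let $\varepsilon\to0$. □

**Lemma 3.** *Let $\phi\le\psi$ in $\mathcal L$, let $x$ be a $\lambda$-contact point of $\psi$, and let $p'\in\partial\phi(x')$. Then*
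$$|p'-\nabla\psi(x)|^2\le8\lambda\,(\psi(x)-\phi(x))+6\lambda^2|x'-x|^2 .$$

*Proof.* Put $\gamma=\psi(x)-\phi(x)$ and $q=p'-\nabla\psi(x)$. Translate $x$ to $0$ and subtract the tangent of $\psi$ from both functions. Then $\phi(w)\le\lambda|w|^2/2$, and
$$\phi(x')\ge2\phi(0)-\phi(-x')\ge-2\gamma-\tfrac\lambda2|x'|^2 .$$
Hence $\langle q,v\rangle\le\phi(x'+v)-\phi(x')\le\lambda|v|^2+2\gamma+\frac32\lambda|x'|^2$ for all $v$. Take $v=q/(2\lambda)$. □

## 3 The exponent four

If $u(s,y)$ is the slope field of a family of graphs, their second derivative is the Burgers expression $\partial_su+u\,\partial_yu$. We first show that it controls the increments $\Delta_tu(s,y)=u(s,y+t)-u(s,y)$.

**Proposition 1.** *Every compactly supported Lipschitz function $u$ on $\mathbb R^2$ satisfies*
$$\int_0^\infty\!\!\iint(\Delta_tu)^4\,ds\,dy\,\frac{dt}{t^3}\le C\iint(\partial_su+u\,\partial_yu)^2\,ds\,dy .$$

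*Proof.* By mollification and Fatou's lemma we may assume that $u$ is smooth. The left side, denoted by $I$, is then finite. Put $G=\partial_su+u\,\partial_yu$, $D=\Delta_tu$, $w_t=D^2$ and $A(t)=\iint D^4$.

*Step 1: an identity.* We have
$$\Delta_tG=\partial_sD+u\,\partial_yD+D\,\partial_tD,\qquad\partial_yu=\partial_tD-\partial_yD .$$
Multiplying the first relation by $D^2$ and integrating by parts, we get
$$\iint w_t\,\Delta_tG=-\frac13\iint D^3\partial_yu+\iint D^3\partial_tD=\frac23\iint D^3\partial_tD=\frac16A'(t).$$
The function $A$ is bounded, and $A(t)=O(t^4)$ at $0$. Therefore
$$I=\frac12\int_0^\infty\frac{A'(t)}{t^2}\,dt=3\iint G\Lambda,\qquad \Lambda(s,y)=\int_0^\infty\frac{w_t(s,y-t)-w_t(s,y)}{t^2}\,dt .\tag{3}$$

*Step 2: $\iint\Lambda^2\le CI$.* Fix $s$, and take norms and Fourier transforms in $y$. By the Cauchy–Schwarz inequality,
$$|\hat\Lambda(\xi)|^2\le\int_0^\infty\frac{|e^{-it\xi}-1|^2}{(t|\xi|)^{1/2}}\frac{dt}t\cdot\int_0^\infty(t|\xi|)^{1/2}|\hat w_t(\xi)|^2\frac{dt}{t^3}.$$
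The first factor is a finite constant. Plancherel's theorem now gives
$$\|\Lambda\|_2^2\le C\int_0^\infty\!\!\int_0^\infty\|\Delta_rw_t\|_2^2\,\frac{dr}{r^{3/2}}\,\frac{dt}{t^{5/2}} .$$
Put $a(t)=\|\Delta_tu\|_4$ and $b(t)=a(t)^2/t$. Since $\Delta_r\Delta_t=\Delta_t\Delta_r$, Hölder's inequality yields $\|\Delta_rw_t\|_2\le4a(t)\min\{a(r),a(t)\}$. Consequently
$$\|\Lambda\|_2^2\le C\iint_{r>t}b(t)^2\sqrt{\frac tr}\,\frac{dr\,dt}{rt}+C\iint_{r<t}b(r)b(t)\sqrt{\frac rt}\,\frac{dr\,dt}{rt}\le C\int_0^\infty b(t)^2\frac{dt}t,$$
where we used $2b(r)b(t)\le b(r)^2+b(t)^2$. Integration in $s$ completes this step.

By (3), $I\le C\|G\|_{L^2(\mathbb R^2)}\,I^{1/2}$, which is the assertion. □

The same bound holds for oscillations. The Sobolev embedding $W^{3/8,4}\subset C^0$ on an interval $V$ (see [6, Section 8]) reads, after scaling,
$$(\operatorname{osc}_Vv)^4\le C|V|^{1/2}\iint_{V\times V}\frac{|v(y_1)-v(y_2)|^4}{|y_1-y_2|^{5/2}}\,dy_1dy_2 .$$
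Take $V=[y-t,y+t]$ and integrate against $dy\,dt/t^3$. A pair $(y_1,y_2)$ receives weight at most $C\int_{|y_1-y_2|/2}^\infty t^{-3/2}dt\le C|y_1-y_2|^{-1/2}$. Proposition 1 thus gives
$$\int_0^\infty\!\!\iint\big(\operatorname{osc}_{[y-t,y+t]}u(s,\cdot)\big)^4ds\,dy\,\frac{dt}{t^3}\le C\iint(\partial_su+u\,\partial_yu)^2 .\tag{4}$$

In the next lemma, convexity is what produces the factor $\lambda$ instead of $\lambda^2$.

**Lemma 4.** *Let $\mathcal G$ be a chain of convex $1$-Lipschitz functions on $\mathbb R$ with $\lambda$-Lipschitz derivatives, $\lambda\ge1$. Put $\Omega(s,y,t)=\operatorname{diam}\{\psi'(s):\psi\in\mathcal G,\ |\psi(s)-y|<t\}$. Then*
$$\int_0^5\!\!\iint_{[-1,1]^2}\Omega^4\,ds\,dy\,\frac{dt}{t^3}\le C\lambda .$$

*Proof.* Only functions with $|\psi|<9$ on $[-2,2]$ contribute. The function $\Omega$ is a supremum of lsc functions indexed by pairs in $\mathcal G$, so countably many pairs suffice. By monotone convergence we may take $\mathcal G=\{\psi_1\le\dots\le\psi_m\}$. Replacing $\psi_k$ by $\psi_k+k\varepsilon$ and using Fatou's lemma, we may assume that these inequalities are everywhere strict.

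Fix a smooth cutoff $0\le\chi\le1$, supported in $]-2,2[$ and equal to $1$ on $[-1,1]$. Put
$$Y(s,0)=-10,\qquad Y(s,k)=\chi(s)\psi_k(s)+(1-\chi(s))\frac km\quad(1\le k\le m),\qquad Y(s,m+1)=10,$$
and interpolate linearly in the second variable. The map $(s,h)\mapsto(s,Y(s,h))$ is bi-Lipschitz onto $\mathbb R\times[-10,10]$. Define $u(s,Y)=\partial_sY$ on this strip and $u=0$ outside.

The function $u$ is Lipschitz and supported in $[-2,2]\times[-10,10]$, and its oscillation in (4) dominates $\Omega$ for $|s|\le1$. Almost everywhere on the strip, $G=\partial_su+u\,\partial_yu$ satisfies $G(s,Y)=\partial_s^2Y\in[-C,C\lambda]$. Since $G$ is a divergence, $\iint G=0$. Hence $\iint|G|=2\iint G^-\le C$, and $\iint G^2\le C\lambda$. Apply (4). □

We shall twice use the following identity, which underlies the Marcinkiewicz integral [11, Chapter I]. For a bounded interval $V$,
$$\int_{\{\operatorname{dist}(y,V)>4|V|\}}\frac{|V|^2}{\operatorname{dist}(y,V)^2}\,dy=\frac{|V|}2 .\tag{5}$$

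**Proposition 2.** *For every maximal chain and every $\lambda\ge1$, we have $W_{\mathcal F}\le C\lambda^2$ on $[-1,1]^n$ outside a set of measure at most $C/\lambda$. In particular, $\omega_{\mathcal F}(z,t)=O(\sqrt t)$ for almost every $z\in\mathbb R^n$.*

*Proof.* Put $\Omega(z,t)=\operatorname{diam}\{\nabla\tilde\phi(x):\phi\in\mathcal F,\ |\tilde\phi(x)-y|<t\}$. Apply Lemma 4 on the lines parallel to each coordinate axis of $\mathbb R^d$. Fubini's theorem gives
$$\int_{[-1,1]^n}\int_0^1\Omega(z,5t)^4\,\frac{dt}{t^3}\,dz\le C\lambda .\tag{6}$$

For $x\in[-1,1]^d$, let $V_j=V_j(x)$ be the components of $]-5,5[\,\setminus E^\lambda_x$. Let $Z$ be the set of $z\in[-1,1]^n$ such that $\operatorname{dist}(y,V_j)\le4|V_j|$ for some $j$. By Lemma 2, $|Z|\le C/\lambda$. For $z\in[-1,1]^n\setminus Z$, put
$$\gamma(z,t)=\sup\{|V_j|:\operatorname{dist}(y,V_j)\le4t\},$$
with $\sup\emptyset=0$. Then $\gamma(z,t)\le t$ and $\int_0^\infty\gamma^2t^{-3}dt\le8\sum_j|V_j|^2/\operatorname{dist}(y,V_j)^2$. By (5) and Lemma 2,
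$$\int_{[-1,1]^n\setminus Z}\int_0^\infty\lambda^2\gamma(z,t)^2\,\frac{dt}{t^3}\,dz\le C\lambda .\tag{7}$$

Take such a $z$ and $t\le1/\lambda$. Let $(z',p')$ be a jet of $\phi\in\mathcal F$ with $z'\in B_t(z)$, so that $|\phi(x)-y|\le2t$. The interval $]\phi(x),\phi(x)+\gamma+\lambda t^2[$ is contained in $]y-4t,y+4t[$ and is longer than $\gamma$. It therefore contains a value $\psi(x)$, where $\psi\in\mathcal F$ has $x$ as a $\lambda$-contact point. Since $\mathcal F$ is a chain, $\phi\le\psi$, and Lemma 3 gives
$$|p'-\nabla\psi(x)|^2\le8\lambda\gamma+14\lambda^2t^2.$$
In view of (2), it follows that
$$\omega_{\mathcal F}(z,t)^4\le C\big(\Omega(z,5t)^4+\lambda^2\gamma(z,t)^2+\lambda^4t^4\big).$$
The last term contributes at most $C\lambda^2$ to $W_{\mathcal F}(z)$. So does the range $t>1/\lambda$, because $\omega_{\mathcal F}\le2$. The other two terms are handled by (6), (7) and Chebyshev's inequality. The final assertion follows by translation and the analogue of (1). □

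To pass from chains to operators, we must exclude large oscillations.

**Lemma 5.** *Let $T$ be quasimonotone and $\varepsilon,t>0$. In any unit ball, the set $\{z:\omega_T(z,t)>\varepsilon\}$ has measure at most $C(n,\varepsilon)\,t$. In particular, $\omega_T(z,t)\to0$ as $t\to0$ for almost every $z$.*

*Proof.* Fix a finite $\varepsilon/4$-net of the unit sphere. If $\omega_T(z,t)>\varepsilon$, there are $u,u'\in\nu_T(B_t(z))$ and $\xi$ in the net such that $\langle u,\xi\rangle>\varepsilon/4$ and $\langle u',\xi\rangle<-\varepsilon/4$. Indeed, take $|u-u'|>\varepsilon$ and $\xi$ close to $(u-u')/|u-u'|$.

Suppose that $z$ and $z+r\xi$ both have this property for the same $\xi$, with $r>8t/\varepsilon$. The vector $u$ near $z$ and the vector $u'$ near $z+r\xi$ then contradict quasimonotonicity. So the set associated with $\xi$ meets each line parallel to $\xi$ in a set of diameter at most $8t/\varepsilon$. Apply Fubini's theorem. □

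**Theorem 1.** *Let $T$ be cyclically quasimonotone on $\mathbb R^n$. For every ball $B$ of radius $R$ and every $\lambda>0$,*
$$\big|\{z\in B:W_T(z)>\lambda^2\}\big|\le C\,\frac{R^{n-1}}{\lambda}.$$
*In particular, $W_f$ and $I_4f$ are finite almost everywhere for every lsc quasiconvex $f$.*

*Proof.* By scaling and translation we may take $B=B_1(0)$. Choose finitely many orthonormal frames such that any two unit vectors at distance at most $1/2$ lie, for one of the frames, in the cap $\{\mathbf n(p):|p|\le1\}$. Let $\mathcal F_i$ be the chains given by Lemma 1 in these frames.

Let $\lambda\ge1$. By Lemma 5 and Proposition 2, outside a subset of $B$ of measure at most $C/\lambda$ we have $\omega_T(z,1/\lambda)\le1/2$ and $W_{\mathcal F_i}(z)\le C\lambda^2$ for all $i$. At such points, $\omega_T\le\max_i\omega_{\mathcal F_i}$ for $t\le1/\lambda$, while $\omega_T\le2$ for all $t$. Thus $W_T(z)\le C\lambda^2$. This proves the estimate for large $\lambda$, and for the remaining values it is trivial. Finally, $I_4f\le CW_f$ by polar coordinates. □

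**Remark 1.** The rate $1/\lambda$ cannot be improved, since $f(x,y)=|y|$ has $W_f(x,y)=8/y^2$.

The almost everywhere statement does not require a potential.

**Theorem 2.** *Let $T$ be quasimonotone on $\mathbb R^n$, with $T(z)\setminus\{0\}\ne\emptyset$ on a dense subset of an open set $U$. Then $W_T<\infty$ almost everywhere in $U$.*

*Proof.* The operator $\nu_T$ has nonempty values on $U$. By Lemma 5 and a countable covering, it suffices to work in a closed cube $V\subset U$ on which, in a suitable frame, $\nu_T(z)=\mathbf n(P(z))$ with $P(z)$ contained in the unit ball.

*Step 1: plane sections.* On the intersection of $V$ with a plane parallel to $e_i$ and $e_n$, where $i\le d$, the operator $z\mapsto\{(p_i,-1):p\in P(z)\}$ is quasimonotone. It is even cyclically quasimonotone. This is a form of Rose's theorem [10], and we include the argument.

Take a shortest cycle, with abscissae $s_j$ and with $\ell_j$ and $\to$ as in Lemma 1. Its length is at least $3$, and $j\to k$ holds only for $k=j+1$. Choose $j$ with $s_j$ maximal.

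- If $s_{j-1}\le s_{j+1}$, then $\ell_{j-1}\ge\ell_j$ at $s_{j-1}$ and at $s_j$, hence at $s_{j+1}$. This gives $j-1\to j+1$, a contradiction.
- If $s_{j+1}\le s_{j-1}$, then $\ell_{j-2}\le\ell_j$ at $s_{j+1}$ and at $s_j$. Hence $\ell_{j-2}(s_{j-1})\le\ell_j(s_{j-1})\le y_{j-1}$, contradicting $j-2\to j-1$.

By Theorem 1 in dimension two and Fubini's theorem, for almost every $z\in\operatorname{int}V$ the function
$$\sigma(t)=\max_{i\le d}\operatorname{diam}\{p_i:p\in P(w),\ w\in V\cap B_t(z)\cap(z+\mathbb Re_i+\mathbb Re_n)\}$$
satisfies $\int_0^1\sigma^4t^{-3}dt<\infty$.

*Step 2: from sections to balls.* Fix such a $z$ and $p^0\in P(z)$. For small $t$, put $m(t)=\sup\{|p-p^0|:p\in P(B_t(z))\}$, and let $K=64d$. Given $z'\in B_t(z)$, $p'\in P(z')$ and $0<\varepsilon<t$, set
$$v=x\pm Kte_i-x',\qquad w=(x'+v,\ y'+\langle p',v\rangle-\varepsilon).$$
The point $w$ lies in $B_{4Kt}(z)$ and in the $i$th plane through $z$. Since $\langle(p',-1),w-z'\rangle>0$, every $q\in P(w)$ satisfies $\langle p'-q,v\rangle\le\varepsilon$. Thus $\pm Kt(p_i'-q_i)\le t|p'-q|+\varepsilon$. Using both signs and all $i$, and letting $\varepsilon\to0$, we obtain
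$$m(t)\le\sqrt d\,\Big(\sigma(4Kt)+\frac2K\,m(4Kt)\Big).$$
Put $t_k=(4K)^{-k}$, $m_k=m(t_k)/\sqrt{t_k}$ and $\sigma_k=\sigma(t_k)/\sqrt{t_k}$. For large $k$ we have $m_{k+1}\le C\sigma_k+m_k/2$. Since $(\sigma_k)\in\ell^4$, also $(m_k)\in\ell^4$. As $\omega_T(z,t)\le2m(t)$, we conclude that $W_T(z)<\infty$. □

## 4 Nonzero gradients and the exponent two

Let $R_f$ be the set of points at which $f$ is Fréchet differentiable with $\nabla f\ne0$. At these points $\nabla f(z)\in N_f(z)$.

**Theorem 3.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and quasiconvex. Then $I_2f<\infty$ almost everywhere on $R_f$.*

*Proof.* In this proof, constants may depend on all the objects already fixed. Using finitely many frames, we may restrict attention to points where $\nabla f(z)$ is a positive multiple of $(F(z),-1)$ with $|F(z)|\le1/2$.

*Step 1: localization.* Let $\phi_c$ be the supremum of the $1$-Lipschitz affine functions whose epigraph contains $S_c$. It is nonincreasing in $c$. If $(p,-1)\in N_f(z)$ and $|p|\le1$, then $\phi_{f(z)}\in\mathcal L$ and $(z,p)$ is a jet of this function. Extend the family of finite $\phi_c$ to a maximal chain $\mathcal F$. By closedness, its jets include all $(z,p)$ with $|p|<1$ and $\mathbf n(p)\in\nu_f(z)$.

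Up to a null set, the points under consideration are the union of countably many compact sets $K$ of the following kind. For some $M\ge1$ and $r>0$, we have $\operatorname{diam}K\le r$, $\operatorname{osc}_Kf\le r/M$, and
$$\frac1M\le\frac{f(x,y)-f(x,y+\tau)}{\tau}\le M\qquad\text{for }(x,y)\in K,\ 0<|\tau|\le r.\tag{8}$$
Fix such a set. Note that $f(x,\cdot)$ is decreasing and bi-Lipschitz on each $K_x$.

*Step 2: a regular family that agrees with the level sets on $K$.* Define
$$\Phi(w,h)=\sup_{c\in f(K)}\big[\phi_c(w)-M|c-h|\big].$$
Then $\Phi(\cdot,h)\in\mathcal L$, and $\Phi$ is $M$-Lipschitz in $h$. Let $z\in K$, $h=f(z)$ and $c\in f(K)$. If $c\ge h$, then $\phi_c(x)\le y$. If $c<h$, then $(x,y+M(h-c))\in S_c$ by (8), so $\phi_c(x)\le y+M(h-c)$. Therefore
$$\Phi(\cdot,h)\ge\phi_h,\qquad\Phi(x,h)=\phi_h(x)=y.\tag{9}$$

By Alexandrov's theorem, for almost every $(x,h)$ the point $x$ is a $\lambda$-contact point of $\Phi(\cdot,h)$ for some integer $\lambda$. By (8) and Fubini's theorem, this holds at $(x,f(z))$ for almost every $z\in K$. Keeping $\Phi$ and passing to countably many compact subsets of $K$, we may assume that it holds on $K$ with a single $\lambda$.

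Let $\tilde\Phi(\cdot,h)$ be the envelope of $\Phi(\cdot,h)$, and put $v=\nabla_x\tilde\Phi$. By (9) and (2), for every $z\in K$ the point $x$ is a $\lambda$-contact point of $\phi_{f(z)}$, and
$$F(z)=v(x,f(z)).$$
The function $\tilde\Phi$ is $M$-Lipschitz in $h$, and $v$ is $\lambda$-Lipschitz in $x$. Lemma 3, applied to $\tilde\Phi(\cdot,h')-M|h-h'|\le\tilde\Phi(\cdot,h)$, gives
$$|v(x,h)-v(x,h')|^2\le16\lambda M|h-h'|.$$

For a smooth compactly supported cutoff $\chi$, the function $g=\chi\tilde\Phi$ has $\partial_hg$ and $\nabla_x^2g$ in $L^2$. Hence
$$\iint|\tau|\,|\xi|^2|\hat g(\xi,\tau)|^2\,d\xi\,d\tau\le\|\tau\hat g\|_2\,\big\||\xi|^2\hat g\big\|_2<\infty .$$
By Plancherel's theorem, for almost every $x$ the function $|v(x,h)-v(x,h')|^2/|h-h'|^2$ is locally integrable in $(h,h')$.

*Step 3: vertical lines.* Fix such an $x$ with $K_x\neq\emptyset$. Extend $f(x,\cdot)$ from $K_x$ to a bi-Lipschitz homeomorphism $\beta$ of $\mathbb R$, affine on the complementary intervals. The function $u=v(x,\beta(\cdot))$ is $1/2$-Hölder and equals $F(x,\cdot)$ on $K_x$. For $\eta\le\max K_x$, put $\delta(\eta)=\min\{y_0-\eta:y_0\in K_x,\ y_0\ge\eta\}$.

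We claim that, for almost every $y\in K_x$ and small $\tau_0>0$,
$$\int_{-\tau_0}^{\tau_0}\frac{e(\tau)}{\tau^2}\,d\tau<\infty,\qquad\text{where } e(\tau)=|u(y+\tau)-u(y)|^2+\delta(y+\tau).\tag{10}$$
For the first term, use Step 2 and the change of variables $\beta$. For the second, let $V_j$ be the bounded components of $\mathbb R\setminus K_x$, and discard the endpoints of all components. Since $\delta\le|V_j|$ on $V_j$, it suffices to show that $\sum_j|V_j|^2/\operatorname{dist}(y,V_j)^2<\infty$. By the Borel–Cantelli lemma, almost every $y$ satisfies $\operatorname{dist}(y,V_j)>4|V_j|$ for all but finitely many $j$. By (5), the sum over these indices is finite almost everywhere. This proves (10).

*Step 4: balls.* Fix $z=(x,y)\in K$ satisfying (10), $\omega_{\mathcal F}(z,t)=O(\sqrt t)$ and $\lim_{t\to0}\omega_f(z,t)=0$. By Proposition 2 and Lemma 5, almost every point of $K$ qualifies. Put $p=F(z)$, so that $\nu_f(z)=\{\mathbf n(p)\}$.

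Let $t$ be small and $z'\in B_t(z)$. Every element of $\nu_f(z')$ has the form $\mathbf n(p')$, where $(z',p')$ is a jet of some $\phi\in\mathcal F$. The subgradients of $\phi$ at $x$ and at $x'$ are within $C\sqrt t$ of $p$. By convexity,
$$\big|\phi(x)-y'+\langle p,x'-x\rangle\big|<C_1t^{3/2}.$$
Put $\eta=y'-\langle p,x'-x\rangle+C_1t^{3/2}$ and $y_0=\eta+\delta(\eta)\in K_x$. Then $0<y_0-\phi(x)\le\delta(\eta)+2C_1t^{3/2}$. Lemma 3, with $\psi=\phi_{f(x,y_0)}$, gives $|p'-u(y_0)|^2\le C(\delta(\eta)+t^{3/2})$. Moreover $|u(y_0)-u(\eta)|^2\le C\delta(\eta)$. Hence
$$\rho_f(z,z')^2\le C\big(e(\eta-y)+t^{3/2}\big).$$
For fixed $t$ and $x'$, the map $y'\mapsto\eta$ is a translation, and $|\eta-y|\le3t$. Thus
$$\int_{B_t(z)}\rho_f(z,z')^2\,dz'\le Ct^{n-1}\int_{-3t}^{3t}e(\tau)\,d\tau+Ct^{n+3/2}.$$
Multiply by $t^{-n-2}$ and integrate over $]0,t_0[$, with $t_0$ small. The right side is finite by (10). The left side dominates a positive multiple of $\int_{B_{t_0/2}(z)}\rho_f(z,z')^2|z'-z|^{-n-1}dz'$. Therefore $I_2f(z)<\infty$. □

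## 5 Optimality and normally equivalent functions

Following [1], let $\mathcal C$ be the class of real-valued continuous quasiconvex functions whose local minimizers are global and lie in a common hyperplane. We denote by $\partial^\uparrow$ the Clarke subdifferential.

**Theorem 4.** *Let $n\ge2$ and let $\Psi$ be a gauge.*

*i) If $\limsup_{s\searrow0}\Psi(s)/s^4=\infty$, there is $f\in\mathcal C$ with $I_\Psi f=\infty$ almost everywhere in $\mathbb R^n$.*

*ii) If $\limsup_{s\searrow0}\Psi(s)/s^2=\infty$, such an $f$ can be chosen locally Lipschitz with $0\notin\partial^\uparrow f(\mathbb R^n)$.*

*Proof.* We construct $f$ on $\mathbb R^2$ and let it be independent of the other variables. Put $q=4$ in case i) and $q=2$ in case ii).

There is a sequence $s_k\in\,]0,1/2]$ such that
$$\sum_ks_k^q<\infty,\qquad\sum_k\Psi(cs_k)=\infty\quad\text{for every }c>0.\tag{11}$$
Indeed, choose $r_j>0$ with $jr_j\le2^{-j}$ and $\Psi(r_j)\ge2^j(jr_j)^q$, and repeat the value $jr_j$ exactly $\lceil2^{-j}(jr_j)^{-q}\rceil$ times. Put $b_k=s_k^{q/2}$, so that $\sum b_k^2<\infty$.

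*Step 1: the iteration.* We construct smooth functions $Y_k(x,h)$, equal to $Y_1=h+x^2/2$ outside a compact set, such that
$$J_k:=\partial_hY_k>0,\qquad G_k:=\partial_x^2Y_k>0.$$
In case ii) we also require $L_k:=(J_k-\frac12)(\frac32-J_k)>0$. Let $H_k(x,\cdot)$ be the inverse of $Y_k(x,\cdot)$, and let $F_k(z)=\partial_xY_k(x,H_k(z))$.

Put $Q_m=[-m,m]^2$. Choose increasing compact rectangles $D_m$ whose interiors contain all $(x,h)$ with $|h-y+x^2/2|\le1$ for some $(x,y)\in Q_m$. Let $0\le\chi_k\le1$ be smooth, compactly supported and equal to $1$ on $D_k$.

Set $\alpha_k=1/2$ in case i) and $\alpha_k=b_kL_k/J_k$ in case ii). In both cases $0<\alpha_k\le1/2$. For a small $\delta=\delta_k>0$, define
$$\Theta(x,h)=\frac h{\delta^2}+\frac1\delta\int_0^x\Big(\frac{b_kG_k}{\alpha_kJ_k}\Big)^{1/2}(s,h)\,ds,\qquad Y_{k+1}=Y_k+\delta^2\chi_k\alpha_kJ_k\sin\Theta .$$
With $k$ fixed and $\delta\to0$, we have uniformly
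$$\begin{aligned}J_{k+1}&=J_k(1+\chi_k\alpha_k\cos\Theta)+O(\delta),\\ G_{k+1}&=G_k(1-\chi_kb_k\sin\Theta)+O(\delta),\\ \partial_xY_{k+1}&=\partial_xY_k+\delta\chi_k(\alpha_kb_kJ_kG_k)^{1/2}\cos\Theta+O(\delta^2).\end{aligned}\tag{12}$$
In case ii), each of the two factors of $L_k$ is multiplied, up to $O(\delta)$, by a term $1+\kappa\cos\Theta$, where $\kappa$ is independent of $\delta$ and $|\kappa|\le b_k$. So all the positivity requirements persist for small $\delta$.

The increments of $Y_k$, $H_k$ and $F_k$ are $O(\delta)$ uniformly, and we make them at most $2^{-k}$. The limits $Y,H,F$ are continuous, and $Y(x,\cdot)$ and $H(x,\cdot)$ are mutually inverse and increasing. Each $Y(\cdot,h)$ is convex, with derivative $F(x,Y(x,h))$.

The sublevel sets of $f=-H$ are the epigraphs of the functions $Y(\cdot,h)$, and $f$ has no local minimum. Hence $f\in\mathcal C$ and $\nu_f=\mathbf n(F)$. In case ii), $\nabla H_k=(-F_k,1)/J_k$ with $1/2<J_k<3/2$. Then $f$ is locally Lipschitz and $\partial_yf\le-2/3$ almost everywhere, so $0\notin\partial^\uparrow f(\mathbb R^n)$.

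The next two steps impose finitely many further smallness conditions on each $\delta_k$.

*Step 2: the amplitudes do not degenerate.* We have $\partial_h\Theta=\delta^{-2}(1+O(\delta))$. Thus, in the integral over $D_m$ of a continuous function of $(x,h,\Theta)$ that is $2\pi$-periodic in $\Theta$, the phase is averaged out as $\delta\to0$. The mean of $(1+\alpha\cos\Theta)/(1-b\sin\Theta)$ is $(1-b^2)^{-1/2}$, which is less than $1+b^2$ for $0<b\le1/2$. By (12) we can arrange that
$$\int_{D_m}\frac{J_{k+1}}{G_{k+1}}\le(1+b_k^2)\int_{D_m}\frac{J_k}{G_k}\qquad\text{for all }m\le k.$$
In case ii), the same argument gives this inequality for $1/L_k=(J_k-\frac12)^{-1}+(\frac32-J_k)^{-1}$ in place of $J_k/G_k$. For each $m$, these integrals are therefore bounded in $k$.

Put $A_k(z)=(\alpha_kb_kG_k)^{1/2}(x,H_k(z))$. The quotient $A_k^2/s_k^2$ equals $G_k/2$ in case i) and $G_kL_k/J_k$ in case ii). Since $dz=J_k\,dx\,dh$, Chebyshev's inequality yields
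$$\lim_{\eta\searrow0}\ \sup_{k\ge m}\big|\{z\in Q_m:A_k(z)<\eta s_k\}\big|=0.\tag{13}$$

*Step 3: each perturbation is visible at its own scale.* Let $z\in Q_k$ and $h=H_k(z)$. Denote by $\alpha,J,\Theta_0$ the values of $\alpha_k,J_k,\Theta$ at $(x,h)$, and put $t_k=t_k(z)=\delta^2J$. Consider
$$z'=z+t_k\zeta,\qquad\zeta\in[0,1]\times[1,1+2\pi].$$
Then $h'=H_{k+1}(z')=h+O(\delta^2)$, and $\Theta':=\Theta(x',h')=\Theta_0+(h'-h)/\delta^2+O(\delta)$. Expanding $y'=Y_{k+1}(x',h')$ and using (12), we find, uniformly in $z$ and $\zeta$,
$$\Theta'+\alpha\sin\Theta'=\Theta_0+\zeta_2-F_k(z)\zeta_1+O(\delta),$$
$$F_{k+1}(z')=F_k(z)+A_k(z)\sqrt{t_k}\,\big(\cos\Theta'+O(\delta)\big).$$
The map $\theta\mapsto\theta+\alpha\sin\theta$ has derivative at least $1/2$ and commutes with translation by $2\pi$. Hence $\cos\Theta'\ge\frac12-O(\delta)$ on a set of $\zeta$ of area at least $\pi/3$, and $\cos\Theta'\le-\frac12+O(\delta)$ on another such set.

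Take $\delta_k$ small, and the later parameters so small that $\sup|F-F_{k+1}|\le\frac18\min_{Q_k}(A_k\sqrt{t_k})$. Whatever the value of $F(z)$, on one of the two sets we then have
$$|F(z')-F(z)|\ge\tfrac14A_k(z)\sqrt{t_k}.$$
We also require $8\delta_1^2\le1$ and $8\delta_{k+1}^2\sup J_{k+1}<\delta_k^2\inf J_k$. The annuli $t_k\le|z'-z|\le8t_k$ are then disjoint and contained in $B_1(z)$. When $n>2$, let the remaining variables range over a ball of radius $t_k$. Since $F$ is locally bounded, there is $c=c(n,m)>0$ such that
$$I_\Psi f(z)\ge c\sum_{k\ge m}\Psi(cA_k(z))\qquad\text{for all }z\in Q_m.$$

*Step 4: conclusion.* Let $E\subset Q_m$ have positive measure. By (13) there is $\eta>0$ such that, for each $k\ge m$, we have $A_k\ge\eta s_k$ on at least half of $E$. By (11),
$$\int_EI_\Psi f\ge\frac{c|E|}2\sum_{k\ge m}\Psi(c\eta s_k)=\infty.$$
Thus $I_\Psi f$ is not bounded on any set of positive measure, so it is infinite almost everywhere. □

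We obtain the two tests announced in the title.

**Corollary 1.** *Let $n\ge2$ and let $\Psi$ be a gauge.*

*i) $I_\Psi f$ is finite almost everywhere, for every lsc quasiconvex $f$ on $\mathbb R^n$, if and only if $\Psi(s)=O(s^4)$ as $s\searrow0$.*

*ii) $I_\Psi f$ is finite almost everywhere on $R_f$, for every such $f$, if and only if $\Psi(s)=O(s^2)$ as $s\searrow0$.*

*Proof.* By (1) and Theorem 1, the argument of $\Psi$ in $I_\Psi f(z)$ is bounded for almost every $z$. Sufficiency thus follows from Theorems 1 and 3. Necessity follows from Theorem 4, since in its second case $R_f$ has full measure by Rademacher's theorem. □

The gap between the two exponents answers the question of the introduction.

**Corollary 2.** *Let $f,g:\mathbb R^n\to\mathbb R$ be lsc, quasiconvex and normally equivalent. Then $\nabla g=0$ almost everywhere on $\{I_2f=\infty\}$. For every $n\ge2$ there is $f\in\mathcal C$ for which this set has full measure. For this $f$, every quasiconvex lsc $g\sim f$ has zero gradient almost everywhere.*

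*Proof.* We have $I_2g=I_2f$, and $g$ is differentiable almost everywhere [4]. Apply Theorem 3 to $g$. For the second assertion, apply Theorem 4 i) with $\Psi(s)=s^2$. □

**Remark 2.** Corollary 2 gives a necessary condition for a normal operator to be generated almost everywhere by the gradient of an equivalent quasiconvex function. We do not claim that it is sufficient.
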